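\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Lf}{\mathcal{L}_f}
\newcommand{\Ls}{\mathcal{L}^*}
\newcommand{\RS}{\mathcal{R}_S}
\newcommand{\RT}{\mathcal{R}_T}
\newcommand{\Cw}{C_{\mathrm{width}}}
\newcommand{\Cd}{C_{\mathrm{depth}}}
\newcommand{\CB}{C_{\mathcal{B}}}
\newcommand{\Pimp}{P_{\mathrm{implicit}}}
\newcommand{\ac}{\alpha_{\mathrm{circ}}}

\title{A Pointwise Proof of the Generalization Bound for Reasoning in Transformers:
One Chain of Inequalities and One Average}
\author{Claude}
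\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The out-of-distribution risk of a Transformer on search tasks was recently bounded by
Zhang, Zhang, Zhou and Chen: from below by the largest of a width term, a depth term and a
Wasserstein shift term, and from above by the source risk plus the shift. Their proof combines
three separately proved lemmas, one of which invokes Kantorovich--Rubinstein duality. We obtain
the whole theorem by averaging one chain of pointwise inequalities. The proof consists of two
displays, uses only finite sums, and needs no lemma, no case distinction and no outside theorem.
It adds no hypothesis and loses nothing in the constants. An example with two structural states
attains all three lower bounds at once and, with source and target exchanged, attains the upper
bound.
\end{abstract}

\section{Introduction}
\label{sec:intro}

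Language models that reason by writing out a search are often trained on one kind of search tree
and tested on another. \citet{zhang2026} study this situation by summarizing each search
trajectory in twelve statistics and comparing the resulting distributions in the Wasserstein-1
distance. Their main result, the Generalization Bound (their Theorem~2), places the target risk
above three floors, which come from the width of the model, its depth and the distribution shift,
and below one ceiling. We ask: \textit{How much argument lies between the hypotheses of this
theorem and its conclusion?}

The original proof, the only one we know, treats the three mechanisms separately. For the shift,
it decomposes the risk gap, sets aside the case of a zero Lipschitz constant, normalizes the
structural risk function and applies Kantorovich--Rubinstein duality. For the width, it estimates
an $L_1$ distance to the Bayes risk. For the depth, it splits an integral at the depth threshold.
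Each of these lemmas makes its own passage from the structural risk to the true risk, and a
further step assembles them.

Our contribution is to compare before integrating. Draw a source state and a target state jointly,
in any way. Each of the four bounds then corresponds to an immediate estimate of \emph{the same
number}, the structural risk at the target state. These estimates form the chain~\eqref{eq:chain},
and its average is the theorem.

This has two effects. First, duality drops out, along with the normalization and the case
distinction, because the average distance between the two states is the quantity whose infimum
defines $W_1$. This step is the classical elementary half of duality. Second, the three lemmas and
their assembly become one computation, which passes to the true risk once. The individual
estimates in the chain are not new, and Section~\ref{sec:related} gives their sources.
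Section~\ref{sec:sharp} verifies that the short argument wastes nothing.

\section{Preliminaries and Coupling Formulation}
\label{sec:prelim}

The setting and all assumptions are those of \citet{zhang2026}, less some clauses that we do not
need. Appendix~\ref{app:setup} matches the two statements item by item.

\subsection{Trajectories and Risks}

Let $\Z$ be a finite set of search trajectories over a vocabulary $\mathcal V$, with source and
target probability measures $\mu_S$ and $\mu_T$. The loss $\ell(h,z)\in\{0,1\}$ records whether a
model $h$ fails on the problem posed in $z$. Fix a Transformer $f$ with $L$ layers, width $m$ and
any positional encoding, and write
\[
\RS=\sum_{z\in\Z}\mu_S(z)\,\ell(f,z),\qquad \RT=\sum_{z\in\Z}\mu_T(z)\,\ell(f,z).
\]

\subsection{Structural States and Couplings}

A map $\Phi:\Z\to\X\subset\mathbb R^{12}$ assigns to each trajectory a structural state
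$\boldsymbol\chi$, whose first coordinate $\chi_1$ is the depth of the search tree. Let $d$ be the
Euclidean distance, and let $\nu_S$ and $\nu_T$ be the laws of $\Phi(z)$ under $\mu_S$ and
$\mu_T$. A \emph{coupling} is a random pair $(U,V)$ with $U\sim\nu_S$ and $V\sim\nu_T$. By
definition,
\begin{equation}
\label{eq:w1}
W_1(\nu_S,\nu_T)=\inf_{\text{couplings }(U,V)}\E\,d(U,V).
\end{equation}
Both laws have finite support, so every expectation below is a finite sum.

On the support of $\nu_T$, the Bayes structural risk is
\begin{equation}
\label{eq:bayes}
\Ls(\boldsymbol\chi)=\inf_h\,\E_{z\sim\mu_T}\bigl[\ell(h,z)\mid\Phi(z)=\boldsymbol\chi\bigr]\ \ge\ 0 ,
\end{equation}
where $h$ may range over any class of predictors that contains $f$.

\begin{assumption}[Lipschitz Structural Sufficiency]
\label{ass:suff}
For some $\epsilon>0$ and $0\le K<\infty$, there is a function $\Lf:\X\to[0,1]$ with
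$|\Lf(u)-\Lf(v)|\le K\,d(u,v)$ for all $u,v\in\X$ and
\[
\Bigl|\RS-\int\Lf\,d\nu_S\Bigr|\le\epsilon,\qquad
\Bigl|\RT-\int\Lf\,d\nu_T\Bigr|\le\epsilon .
\]
\end{assumption}

\section{Assumed Limits of the Architecture}
\label{sec:limits}

The positional encoding enters the theorem through $K$. Width and depth enter through one
hypothesis each. Both are hypotheses of the original theorem as well.

\begin{assumption}[Width Limit]
\label{ass:width}
The function $\Lf$ lies in a class $\mathcal H_m$ such that, for a constant $\CB>0$,
\[
\inf_{g\in\mathcal H_m}\int|g-\Ls|\,d\nu_T\ \ge\ \frac{\CB}{\sqrt m}.
\]
\end{assumption}

\begin{assumption}[Depth Limit]
\label{ass:depth}
For a constant $\ac>0$, every state with $\chi_1>\ac L$ satisfies
$\Lf(\boldsymbol\chi)\ge 1-1/|\mathcal V|$.
\end{assumption}

Following \citet{zhang2026}, put $\Cw=\CB/2$ and $\Cd=1-1/|\mathcal V|$, and let $\Pimp$ be the
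indicator function of $\{\chi_1>\ac L\}$.

\section{The Main Bound}
\label{sec:main}

\begin{theorem}[The Generalization Bound of \citealp{zhang2026}]
\label{thm:main}
Under Assumptions~\ref{ass:suff}--\ref{ass:depth},
\begin{align}
\RT&\ \ge\ \max\Bigl\{\frac{\Cw}{\sqrt m}-\frac\epsilon2,\ \ \Cd\int\Pimp\,d\nu_T-\epsilon,\ \
\RS-K\,W_1(\nu_S,\nu_T)-2\epsilon\Bigr\},\tag{LB}\label{eq:lb}\\
\RT&\ \le\ \RS+K\,W_1(\nu_S,\nu_T)+2\epsilon .\tag{UB}\label{eq:ub}
\end{align}
\end{theorem}

\begin{proof}
Take any coupling $(U,V)$ and put $D=K\,d(U,V)$. At every outcome,
\begin{equation}
\label{eq:chain}
\max\Bigl\{|\Lf(V)-\Ls(V)|-\Ls(V),\ \ \Cd\Pimp(V),\ \ \Lf(U)-D\Bigr\}
\ \le\ \Lf(V)\ \le\ \Lf(U)+D .
\end{equation}
For the first entry this is $|a-b|\le a+b$ with $a,b\ge0$. For the second it is
Assumption~\ref{ass:depth} with $\Lf\ge0$. The two comparisons involving $D$ are the Lipschitz
condition.

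Now average each comparison. The means of $\Lf(U)$ and $\Lf(V)$ are within $\epsilon$ of $\RS$ and
$\RT$, by Assumption~\ref{ass:suff}. The mean of $|\Lf(V)-\Ls(V)|$ is at least $2\Cw/\sqrt m$, by
Assumption~\ref{ass:width}. The mean of $\Ls(V)$ is at most $\RT$, by the choice $h=f$
in~\eqref{eq:bayes}. Hence
\[
\max\Bigl\{\frac{2\Cw}{\sqrt m}-\RT,\ \ \Cd\int\Pimp\,d\nu_T,\ \ \RS-\epsilon-\E D\Bigr\}-\epsilon
\ \le\ \RT\ \le\ \RS+\E D+2\epsilon .
\]
Solve the inequality given by the first entry for $\RT$, and let $\E D$ tend to its infimum, which
is $K\,W_1(\nu_S,\nu_T)$ by~\eqref{eq:w1}.
\end{proof}

\textbf{Strength of the statement.}
The original theorem has $\epsilon$ in place of $\epsilon/2$ in the width term and is otherwise
identical, so Theorem~\ref{thm:main} implies it. The residual $\epsilon/2$ already occurs inside
the original proof. The argument above uses neither the dimension twelve nor the Euclidean form of
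$d$.

Any further pointwise floor on $\Lf$ can be placed in the same chain. Corollaries~1 and~2 of
\citet{zhang2026} give two separate risk floors, one for states that absolute positional encoding
misroutes and one for states that are too deep. The chain gives both at once, and shows that they
add when the two regions are disjoint.

\begin{corollary}[A Joint Floor for Routing and Depth Failures]
\label{cor:joint}
Suppose in addition that $\Lf\ge1-1/|\mathcal V|$ on a set $\X_{\mathrm{shift}}\subset\X$. Then
\[
\RT\ \ge\ \Cd\,\nu_T\bigl(\X_{\mathrm{shift}}\cup\{\chi_1>\ac L\}\bigr)-\epsilon .
\]
\end{corollary}

\begin{proof}
In~\eqref{eq:chain}, replace $\Pimp$ by the indicator function of the union, and average.
\end{proof}

\section{Verification of Sharpness}
\label{sec:sharp}

A longer argument cannot extract better constants from
Assumptions~\ref{ass:suff}--\ref{ass:depth}. The example that shows this plays no part in the
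proof above.

\begin{proposition}[Simultaneous Equality]
\label{prop:sharp}
Fix $L$, $m$, $\ac$, $|\mathcal V|\ge2$ and $0<\epsilon\le\min\{\Cd/2,\,1-\Cd\}$. There are a
four-point set $\Z$, a two-point set $\X$ and data $\Phi,\ell,\mu_S,\mu_T,\Lf,K,\mathcal H_m,\CB$
satisfying Assumptions~\ref{ass:suff}--\ref{ass:depth} for which all three entries
of~\eqref{eq:lb} equal $\RT$. There are also such data for which~\eqref{eq:ub} is an equality.
\end{proposition}

\begin{proof}[Proof Sketch]
Take one deep state and one shallow state. The source sits at the deep state, and the target gives
each state mass $1/2$. Put all of the structural risk on the deep state and all true target
failures on the shallow one, so that $|\Lf-\Ls|=\Lf+\Ls$. Then choose the failure rates to use up
the tolerance $\epsilon$ in opposite directions. Exchanging source and target
attains~\eqref{eq:ub}. Appendix~\ref{app:sharp} gives the full computation.
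\end{proof}

\section{Related Work}
\label{sec:related}

\textbf{The original proof.}
The framework, the assumptions and the theorem are due to \citet{zhang2026}, who deduce it from
their Lemmas~1, 4 and~5. We invoke none of these lemmas, but we keep their elementary ingredients.
The idea of pairing $|a-b|\le a+b$ with the choice $h=f$ comes from their proof of Lemma~4, and
integrating the depth floor is the content of their Lemma~5. What we add is the arrangement of all
four bounds as one averaged chain, the joint floor of Corollary~\ref{cor:joint} and the equality
example.

\textbf{Optimal transport and domain adaptation.}
Integrating a Lipschitz inequality against a coupling is the textbook proof of the easy direction
of Kantorovich--Rubinstein duality \citep[Chapter~5]{villani2009}. The hard direction, that
Lipschitz test functions recover all of $W_1$, is not needed for Theorem~\ref{thm:main}.
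Wasserstein bounds on the gap between two risks are standard; see \citet{redko2017},
\citet[Lemma~1]{shen2018}, \citet[Proposition~1]{lee2018} and, for a two-sided form,
\citet[Theorem~4.4]{wang2023}. \citet{courty2017} bound a target error by working directly with a
coupling. These bounds have no counterpart of the width and depth floors.

\textbf{Approximation theory and circuit complexity.}
\citet{zhang2026} motivate the width hypothesis by the approximation rate of \citet{barron1993},
and the depth hypothesis by Dyck languages and the expressivity limits of \citet{hahn2020} and
\citet{merrill2023}. Neither their proof of the theorem nor ours depends logically on those
results, so we do not count their absence as a simplification.

\section{Conclusion and Limitations}
\label{sec:conclusion}

The Generalization Bound is the average of one chain of inequalities around the structural risk at
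a target state. Its proof needs only the definitions of $W_1$ and of the Bayes risk, the triangle
inequality for real numbers, and finite sums.

\textbf{Limitations and future work.}
The theorem remains conditional, exactly as in its original form. The proof makes plain that
everything it says about Transformers is carried by Assumptions~\ref{ass:suff}--\ref{ass:depth},
and we do not derive these from an architecture. The example of Proposition~\ref{prop:sharp} uses
an artificial loss and projection, so it leaves room for better bounds on a particular task.

\appendix

\section{Correspondence with the Original Statement}
\label{app:setup}

Theorem~2 of \citet{zhang2026} concerns an arbitrary $f\in\mathcal F_{L,m,\mathrm{PE}}$, under
their Assumptions~1, 4 and~5 and the Lipschitz continuity of $\Lf$. For each such $f$, these
hypotheses contain ours.

\paragraph{Notation.}
Our $\RS$, $\RT$ and $K$ are their $\mathcal R_{\mu_S}(f)$, $\mathcal R_{\mu_T}(f)$ and
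$K_{f,\mathrm{PE}}$. Equation~\eqref{eq:w1} is their definition of $W_1$, written with random
variables. Equation~\eqref{eq:bayes} is their definition of $\Ls$; values of $\Ls$ off the support
of $\nu_T$ enter no integral.

\paragraph{Sufficiency.}
Assumption~\ref{ass:suff} is their Assumption~1 together with the Lipschitz hypothesis.

\paragraph{Width.}
Assumption~\ref{ass:width} consists of the membership $\Lf\in\mathcal H_m$ from their
Assumption~4(ii) and the inequality of their Assumption~4(iii). We omit the requirements that
$\Ls$ and $\mathcal H_m$ lie in a Barron space. The value $\Cw=\CB/2$ is the one fixed in their
Appendix~D.1.1.

\paragraph{Depth.}
Assumption~\ref{ass:depth} is the last clause of their Assumption~5. We omit the clause on
implicit computational depth. The quantities $\Cd$ and $\Pimp$ are unchanged.

\section{Proof of Proposition~\ref{prop:sharp}}
\label{app:sharp}

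\begin{proof}
Write $C=\Cd$ and $r=C/2-\epsilon$, so that $0\le r<1/2$ and $C+\epsilon\le1$. Let $\X=\{x,y\}$,
where $x$ and $y$ have first coordinates $\ac L+1$ and $\ac L$ and agree in all other coordinates.
Then $d(x,y)=1$, $\Pimp(x)=1$ and $\Pimp(y)=0$. Let $\Z=\X\times\{0,1\}$ and $\Phi(v,i)=v$, and
let $\ell(h,(v,i))=i$ for every predictor $h$. Set
\[
\Lf(x)=C,\qquad \Lf(y)=0,\qquad K=C,\qquad \mathcal H_m=\{\Lf\},
\]
and define the two measures by the following masses.
\begin{center}
\begin{tabular}{lcccc}
\toprule
 & $(x,0)$ & $(x,1)$ & $(y,0)$ & $(y,1)$\\
\midrule
$\mu_S$ & $1-C-\epsilon$ & $C+\epsilon$ & $0$ & $0$\\
$\mu_T$ & $1/2$ & $0$ & $1/2-r$ & $r$\\
\bottomrule
\end{tabular}
\end{center}

\emph{The assumptions.}
The risks are $\RS=C+\epsilon$ and $\RT=r$, and the means of $\Lf$ under $\nu_S$ and $\nu_T$ are
$C$ and $C/2$. So Assumption~\ref{ass:suff} holds, with $K$ the least Lipschitz constant.
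Assumption~\ref{ass:depth} holds because $\Lf(x)=C$. Since $\Ls(x)=0$ and $\Ls(y)=2r$,
\[
\int|\Lf-\Ls|\,d\nu_T=\frac C2+r=C-\epsilon>0,
\]
so Assumption~\ref{ass:width} holds with $\CB=(C-\epsilon)\sqrt m$.

\emph{Equality in~\eqref{eq:lb}.}
The measure $\nu_S$ is the point mass at $x$, so every coupling has $\E\,d(U,V)=1/2$, and
$W_1(\nu_S,\nu_T)=1/2$. The three entries of~\eqref{eq:lb} are
\[
\frac{C-\epsilon}{2}-\frac\epsilon2,\qquad \frac C2-\epsilon,\qquad
(C+\epsilon)-\frac C2-2\epsilon ,
\]
and each equals $r=\RT$.

\emph{Equality in~\eqref{eq:ub}.}
Exchange $\mu_S$ and $\mu_T$. This preserves $W_1$ and Assumptions~\ref{ass:suff}
and~\ref{ass:depth}. The target now sits at $x$, where $\Ls(x)=C+\epsilon$, so
Assumption~\ref{ass:width} holds with $\CB=\epsilon\sqrt m$. The right side of~\eqref{eq:ub} is
$r+C/2+2\epsilon=C+\epsilon$, which is the new target risk.
\end{proof}

\end{document}
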